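\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Div}{Div}

\begin{document}

\begin{center}
{\large\bf A facial step-size rule for the indefinite linearized augmented Lagrangian method with linear inequality constraints}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

{\small
\hrule\medskip
\noindent{\bf Abstract.}
The indefinite linearized augmented Lagrangian method for convex programs with constraints $Ax\ge b$ converges when its proximal weight $\tau r$ and penalty $\beta$ satisfy $\tau r>\frac34\beta\rho(A^TA)$, and the constant $3/4$ is optimal. This rule counts every row of $A$, including rows that can never be active together. We ask when that is necessary. From a feasible starting point, at any distance from the solution, $\rho(A^TA)$ can be replaced by the largest value $\rho_0$ of $\rho(A_I^TA_I)$ over sets $I$ of simultaneously active rows, once $\beta$ is large compared with the initial gradient. The threshold $\frac34\rho_0$ is exact for every polyhedron, and a quantitative version of the rule holds for every $\beta$. For arbitrary starting points the answer depends on the geometry. Every strictly feasible linear program over a polytope has a two-cycle throughout the interior of the new parameter range, whereas the method converges globally, for large $\beta$, on covering problems and on the max-flow form of the Potts model. For the support vector machine with $m$ random samples from two balls in $\R^n$ and fixed $\beta$, the critical proximal weight has order $m^{2/(n+3)}$, while the standard rule requires order $m$.
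\medskip\hrule}

\section{Introduction}

This paper concerns the linearly inequality-constrained convex model
\begin{equation}\label{problem}
\min\{\theta(x)\mid Ax\ge b,\ x\in\X\}.
\end{equation}
Here $\theta:\R^n\to\R$ is convex, $\X\subseteq\R^n$ is closed and convex, $b\in\R^m$, and $A$ has rows $a_1^T,\dots,a_m^T$. We assume that the Lagrangian of \eqref{problem} has a saddle point. We write $\rho(\cdot)$ for the spectral radius and $A_I$ for the submatrix with rows in $I$.

He, Xu and Yuan \cite{HXY} proposed the following inequality version of the indefinite linearized augmented Lagrangian method (I-IDL-ALM):
\begin{equation}\label{ALM}
\left\{\begin{aligned}
\tilde\lambda^k&=[\lambda^k-\beta(Ax^k-b)]_+,\\
x^{k+1}&=\arg\min\Big\{\theta(x)-(\tilde\lambda^k)^TAx+\frac{\tau r}{2}\|x-x^k\|^2\ \Big|\ x\in\X\Big\},\\
\lambda^{k+1}&=\tilde\lambda^k+\beta A(x^k-x^{k+1}).
\end{aligned}\right.
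\end{equation}
They proved convergence for $r>\beta\rho(A^TA)$ and $\tau\in(0.75,1)$. Only the product $\tau r$ enters \eqref{ALM}, so their condition is
\begin{equation}\label{old}
\tau r>\tfrac34\,\beta\,\rho(A^TA).
\end{equation}
It is inherited from the equality-constrained method of \cite{HMY}; see also \cite{LiYan17}. The scheme \eqref{ALM} is an instance of the primal-dual algorithm of \cite{CP}, for which the same bound is now known to be sufficient and tight \cite{LiYan22,MCJH,BUG}. Other extrapolation parameters are treated in \cite{BUG,U}.

For equality constraints all rows are active at all times, and it is natural that the whole matrix appears in \eqref{old}. Inequalities are different. The support vector machine (SVM) tested in \cite{HXY} has three unknowns and up to $2000$ rows, of which generically at most three are active at a feasible point. Nevertheless \eqref{old} makes the primal step $1/(\tau r)$ shrink like $1/m$. Also, the two-label planar segmentation in \cite{HXY} succeeds with $\tau=0.75$ and $r=9.1\beta$, although the bound quoted there for $\rho(A^TA)$ is $10$. Keeping one row per pixel would give $9$. This suggests a question:
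\begin{quote}
\emph{Must the step size be restricted by constraints that are never active together?}
\end{quote}
To answer it we introduce the \emph{facial spectral radius}
\begin{equation}\label{rho0}
\rho_0=\max\big\{\rho(A_I^TA_I)\ \big|\ A_Ix=b_I\text{ for some feasible point $x$ of \eqref{problem}}\big\},
\end{equation}
where $I=\emptyset$ contributes $0$. For unit rows and generic $b$ we have $\rho_0\le n$, whereas $\rho(A^TA)\ge m/n$. Our results are as follows.
\begin{enumerate}
\item From a feasible start, the method converges if $\tau r>\frac34\beta\rho_\varepsilon$. Here $\rho_\varepsilon$ is a version of \eqref{rho0} with an explicit tolerance $\varepsilon$, which depends on the initial gradient but not on the distance to the solution (Theorem~\ref{main}). For a fixed ratio $\tau r/\beta$, large $\beta$ and a mild condition on $\X$, the rule becomes $\tau r>\frac34\beta\rho_0$.
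\item The threshold $\frac34\rho_0$ is exact for every polyhedron (Theorem~\ref{exact}).
\item When $\frac34\rho_0<\tau r/\beta<\frac34\rho(A^TA)$, every strictly feasible linear program over a polytope has a two-cycle, so the start must be restricted (Theorem~\ref{polytope}). For a class that includes covering problems and the Potts model, no restriction is needed when $\beta$ is large (Theorem~\ref{global}).
\item For a random SVM in $\R^n$, the new rule is sharp up to a constant factor and gives $\tau r\asymp m^{2/(n+3)}$ (Theorem~\ref{svm}).
\end{enumerate}
In the new range, therefore, convergence is no longer decided by the product $\beta/(\tau r)$ of the two step sizes alone.

Three lines of earlier work are close to ours. Active submatrices govern the local rates in \cite{LFP,LuYang}, but the step sizes there obey a condition on the whole matrix. Linesearch and adaptive methods \cite{MP,PDLP,LanLi,ALiA} use local estimates of $\|A\|$, but they change the parameters during the run, and their a priori step-size bounds involve the full norm. For proximal gradient methods in sparse regression, Lipschitz constants restricted to supports are used in \cite{XZ,Ablin}. In particular, the idea that a small residual keeps supports under control, so that a restricted eigenvalue applies, appears in \cite{XZ}. We are not aware of a corresponding result for a primal-dual method with fixed parameters.

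Section~\ref{sec2} collects notation, and Section~\ref{sec3} states the new rule. Section~\ref{sec4} proves convergence and sharpness. The SVM is treated in Section~\ref{sec5}, and arbitrary starting points in Section~\ref{sec6}. Section~\ref{sec7} concludes.

\section{Preliminaries}\label{sec2}

\subsection{Variational characterization of saddle points}

Let $f$ be the sum of $\theta$ and the indicator function of $\X$. For $y\ge0$, let $\mathcal N(y)=\{q\le0\mid q^Ty=0\}$ be the normal cone of $\R^m_+$. Put
\[
z=\begin{pmatrix}x\\y\end{pmatrix},\qquad
F(z)=\begin{pmatrix}-A^Ty\\Ax-b\end{pmatrix},\qquad
\|z\|_H^2=\tau r\|x\|^2+\frac1\beta\|y\|^2 .
\]
Then $z^*$ is a saddle point of $\theta(x)-y^T(Ax-b)$ on $\X\times\R^m_+$ if and only if
\begin{equation}\label{VI}
(g^*,q^*):=-F(z^*)\in\partial f(x^*)\times\mathcal N(y^*).
\end{equation}
The maps $\partial f$ and $\mathcal N$ are monotone and have closed graphs. Moreover, $(z-z')^T(F(z)-F(z'))=0$ for all $z,z'$.

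\subsection{Primal-dual form of the I-IDL-ALM}

Set $y^k=\tilde\lambda^k$ and $\bar x^{k+1}=2x^{k+1}-x^k$. Eliminating $\lambda^k$ from \eqref{ALM} gives
\begin{equation}\label{run}
x^{k+1}=\prox_{f/(\tau r)}\Big(x^k+\frac1{\tau r}A^Ty^k\Big),\qquad
y^{k+1}=[y^k-\beta(A\bar x^{k+1}-b)]_+ .
\end{equation}
A \emph{run} is a sequence $z^k=(x^k,y^k)$ that satisfies \eqref{run} with $y^0\ge0$. Every run comes from \eqref{ALM}, with $\lambda^0=y^0+\beta(Ax^0-b)$, and every tail of a run is a run. If $z^k$ converges, then $(x^k,\lambda^k)$ has the same limit. A \emph{two-cycle} is a run with $z^2=z^0$ and $x^1\ne x^0$.

\subsection{Nearly active sets}

For $I\subseteq\{1,\dots,m\}$, let $\mathcal K_I=\{s\in\R^m_+\mid s_I=0\}$ and
\[
\pi_I(x)=\dist(Ax-b,\mathcal K_I)=\Big(\sum_{i\in I}(a_i^Tx-b_i)^2+\sum_{i\notin I}[b_i-a_i^Tx]_+^2\Big)^{1/2}.
\]
This is the least change in $b$ that makes $x$ satisfy all the inequalities, with equality on $I$. It is nondecreasing in $I$, and it does not change when rows violated at $x$ are added to $I$.

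We call $I$ \emph{$\varepsilon$-active} if some $x$ satisfies $\dist(x,\X)\le\varepsilon$ and $\pi_I(x)\le\varepsilon$. Define
\[
\rho_\varepsilon=\max\{\rho(A_I^TA_I)\mid I\text{ is $\varepsilon$-active}\}.
\]
This is a nondecreasing function of $\varepsilon$. It equals \eqref{rho0} at $\varepsilon=0$ and $\rho(A^TA)$ for large $\varepsilon$.

\begin{lemma}\label{eps0}
If $\X$ is the sum of a polyhedron and a compact convex set, then $\rho_{\varepsilon_0}=\rho_0$ for some $\varepsilon_0>0$.
\end{lemma}
\begin{proof}
The set $A\X-\mathcal K_I$ is the sum of a polyhedron and a compact set, so it is closed. It contains $b$ exactly when $I$ is $0$-active. If $I$ is $\varepsilon$-active, its distance from $b$ is at most $(1+\|A\|)\varepsilon$. There are finitely many sets $I$, and the assertion follows.
\end{proof}

\section{A facial step-size rule for the I-IDL-ALM}\label{sec3}

We keep the iteration \eqref{ALM} and change only the condition on its parameters. Let $G>0$. A run is called \emph{$G$-slow} if one of the following holds.
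\begin{itemize}
\item[(S1)] (Feasible start.) The point $x^0$ is feasible, $(y^0)^T(Ax^0-b)=0$, and $\|\xi-A^Ty^0\|\le G$ for some $\xi\in\partial f(x^0)$.
\item[(S2)] (Two short steps.) Both $\|z^1-z^0\|_H$ and $\|z^2-z^1\|_H$ are at most $G/\sqrt{\tau r}$.
\end{itemize}
For example, (S1) holds if $x^0$ is feasible, $\lambda^0=0$, and $\theta$ has a subgradient of norm at most $G$ at $x^0$. The new rule is
\begin{equation}\label{rule}
\boxed{\quad \tau r>\tfrac34\,\beta\,\rho_\varepsilon,\qquad\text{where}\quad
\varepsilon=\frac{200\,G}{\min\{\tau r,\sqrt{\beta\tau r}\}}.\quad}
\end{equation}
The constant $200$ has not been optimized. Under \eqref{rule} we put
\[
\delta=\frac{G}{\sqrt{\tau r}},\qquad \eta=1-\frac{3\beta\rho_\varepsilon}{4\tau r}\in(0,1],\qquad L=\frac2{\sqrt3}.
\]

\subsection{Normalized form of the iteration}\label{scaling}

Replace $x,y,A,b$ by $\sqrt{\tau r}\,x$, $y/\sqrt\beta$, $\sqrt{\beta/(\tau r)}\,A$, $\sqrt\beta\,b$, and transform $\theta$ and $\X$ accordingly. Then \eqref{run} holds with $\tau r=\beta=1$, the norm $\|\cdot\|_H$ becomes Euclidean, and the bounds in (S1) and (S2) both become $\delta$. A set that is $200\delta$-active for the scaled problem is $\varepsilon$-active for the original one. We call such sets \emph{admissible}. In the scaled variables, which we use through the proof of Theorem~\ref{main}, the rule \eqref{rule} gives
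\begin{equation}\label{light}
\|A_I\|\le L\sqrt{1-\eta}\le L(1-\eta/2)\qquad\text{for every admissible }I.
\end{equation}

For $k\ge1$ write $\Delta_k=(d_k,e_k)=z^k-z^{k-1}$. The optimality conditions of \eqref{run} are
\begin{equation}\label{gq}
g^k:=A^Ty^{k-1}-d_k\in\partial f(x^k),\qquad
q^k:=-e_k-(A\bar x^k-b)\in\mathcal N(y^k).
\end{equation}
In the proximal point form of \cite{HY12}, they read
\begin{equation}\label{ppa}
\begin{pmatrix}g^k\\q^k\end{pmatrix}+F(z^k)=-\begin{pmatrix}I_n&A^T\\A&I_m\end{pmatrix}\Delta_k .
\end{equation}

\subsection{Some basic quadratic forms}

The analysis in \cite{HXY} contains terms $\|Ad_k\|^2$, to which every row contributes. We use only forms in which $A$ is paired with a multiplier. For $\Delta=(d,e)$ and $\Delta'=(d',e')$, define
\begin{align*}
P(\Delta)&=\|d\|^2+2e^TAd+\|e\|^2,& M(\Delta,\Delta')&=e'^T(e+Ad-e'-2Ad'),\\
N(\Delta)&=P(\Delta)+\tfrac13\|d\|^2,& D(\Delta,\Delta')&=\tfrac13N(d-\tfrac12d',e)+\tfrac16N(\Delta+\Delta').
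\end{align*}
These forms may be strongly indefinite. However, if $e$ is supported in an admissible set, then \eqref{light} gives
\begin{equation}\label{Npos}
N(d,e)\ge(\|e\|-L\|d\|)^2\qquad\text{and}\qquad N(d,e)\ge\frac\eta2\big(\|d\|^2+\|e\|^2\big).
\end{equation}

\begin{lemma}\label{ident}
For all $\Delta,\Delta'$ we have
\begin{gather}
-P(\Delta')=\tfrac13M(\Delta,\Delta')+\tfrac12N(\Delta)-\tfrac12N(\Delta')-D(\Delta,\Delta'),\label{I1}\\
P(\Delta')+\tfrac12N(\Delta'-\Delta)+M(\Delta,\Delta')=\tfrac13\|d'\|^2+\tfrac12N(\Delta')+\tfrac12N(d-d',e).\label{I2}
\end{gather}
If $e$ and $e'$ are supported in one admissible set, then $D(\Delta,\Delta')\ge\frac\eta6\|\Delta\|^2$.
\end{lemma}
\begin{proof}
Expanding the forms gives
\begin{align*}
3D(\Delta,\Delta')&=\tfrac32N(\Delta)+\tfrac12N(\Delta')+\tfrac13\|d'\|^2+e'^T(e+Ad),\\
N(\Delta'-\Delta)&=N(d-d',e)-2e'^T(e+Ad)+P(\Delta')-\|d'\|^2 .
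\end{align*}
Substitute $e'^T(e+Ad)=M(\Delta,\Delta')+P(\Delta')-\|d'\|^2$ and use $N(\Delta')-P(\Delta')=\frac13\|d'\|^2$. This yields \eqref{I1} and \eqref{I2}. The last assertion follows from \eqref{Npos} and the convexity inequality $\|d\|^2\le\frac23\|d-\frac12d'\|^2+\frac13\|d+d'\|^2$.
\end{proof}

\section{Convergence analysis}\label{sec4}

The proof combines two implications by induction. Short steps force several consecutive multipliers to be supported in one admissible set. On such a set the form $N$ is positive, and this keeps the next step short.

\subsection{Control of the multiplier supports}

Consider a $G$-slow run under \eqref{rule}. Let $S_k=\{i\mid y_i^k>0\}$ and $S_{j,k}=S_j\cup\dots\cup S_k$. For $k\ge1$,
\begin{equation}\label{supp}
\pi_{S_k}(\bar x^k)\le\|e_k\|\le\pi_{S_{k-1}}(\bar x^k),\qquad\text{and all rows in $S_k\setminus S_{k-1}$ are violated at $\bar x^k$.}
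\end{equation}
The first inequality holds because $A\bar x^k-b+e_k=-q^k\in\mathcal K_{S_k}$. The other two assertions follow coordinatewise from \eqref{run}.

We may assume that there is a point $\bar x^0$ with
\begin{equation}\label{start}
x^0\in\X,\qquad\|d_1\|\le\delta,\qquad\|\bar x^0-x^0\|\le\delta,\qquad\pi_{S_0}(\bar x^0)\le\delta .
\end{equation}
Under (S1), take $\bar x^0=x^0$. The bound on $d_1$ follows from $x^0=\prox_f(x^0+\xi)$ and the nonexpansiveness of $\prox_f$. Under (S2), discard $z^0$, renumber the run, and use \eqref{supp}.

\begin{lemma}\label{chain}
Let $0\le j<k$. Suppose that $\bar x^j,\dots,\bar x^k$ lie within distance $200\delta$ of $\X$, and that
\[
\Lambda_{j,k}:=\pi_{S_j}(\bar x^j)+L\sum_{l=j+1}^k\|\bar x^l-\bar x^{l-1}\|<200\delta .
\]
Then $S_{j,k}$ is admissible and $\|e_k\|\le\Lambda_{j,k}$.
\end{lemma}
\begin{proof}
We show by induction that $\pi_{S_{j,l}}(\bar x^l)\le\Lambda_{j,l}$ for $j\le l\le k$. This is trivial for $l=j$. Assume it for $l-1$, and put
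\[
I=S_{j,l-1},\qquad v=\bar x^l-\bar x^{l-1},\qquad x(t)=\bar x^{l-1}+tv\quad(0\le t\le1).
\]
By convexity, $\dist(x(t),\X)\le200\delta$. Suppose that $\pi_I(x(t))\le200\delta$, and let $J$ consist of $I$ and the rows violated at $x(t)$. Then $\pi_J(x(t))=\pi_I(x(t))$, so $J$ is admissible. Only rows in $J$ contribute to $\pi_I(x(t))$. Hence the triangle inequality and \eqref{light} give
\[
\pi_I(x(t))\le\pi_I(x(0))+t\|A_Jv\|\le\Lambda_{j,l}<200\delta .
\]
Thus the continuous function $\pi_I(x(t))$ takes no value in $(\Lambda_{j,l},200\delta]$. Since it starts below this interval, $\pi_I(\bar x^l)\le\Lambda_{j,l}$. By \eqref{supp}, the rows in $S_l\setminus I$ are violated at $\bar x^l$, so $\pi_{S_{j,l}}(\bar x^l)=\pi_I(\bar x^l)$. This completes the induction. Both assertions now follow from the case $l=k$ and \eqref{supp}.
\end{proof}

For the second implication we need a monotone measure of the step length. In the positive definite case one compares consecutive optimality conditions, as in \cite{HY15}. To reach the constant $3/4$ we also compare iterates two steps apart, a device familiar from \cite{LRP}. For $k\ge2$, let
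\begin{gather*}
\Gamma_k=\Delta_k-\Delta_{k-1},\qquad M_k=(q^k-q^{k-1})^Te_k=M(\Delta_{k-1},\Delta_k)\ge0,\\
W_k=P(\Delta_k)+\tfrac12N(\Gamma_k)+\tfrac43M_k .
\end{gather*}

\begin{lemma}\label{W}
Let $k\ge2$.
\begin{itemize}
\item[(i)] If $S_{k-2,k}$ is admissible, then $\|d_k\|^2\le3W_k$, $\|e_k\|^2\le6W_k$ and
$W_k\le P(\Delta_{k-1})+\frac13\|d_k-d_{k-1}\|^2$.
\item[(ii)] If $S_{k-2,k+1}$ is admissible, then $W_{k+1}\le W_k-\frac23M_k$.
\end{itemize}
\end{lemma}
\begin{proof}
Subtract \eqref{ppa} at $k-1$ from \eqref{ppa} at $k$, and multiply by $2\Delta_k$. The terms with $F$ vanish, and $(g^k-g^{k-1})^Td_k\ge0$. Therefore
\begin{equation}\label{E1}
P(\Delta_k)+2M_k\le P(\Delta_{k-1})-P(\Gamma_k),\qquad k\ge2 .
\end{equation}

(i) By \eqref{I2} and \eqref{Npos},
\[
W_k\ge\tfrac13\|d_k\|^2+\tfrac12(\|e_k\|-L\|d_k\|)^2 .
\]
This gives the bound on $d_k$, and the Cauchy--Schwarz inequality gives $\|e_k\|^2\le(2+3L^2)W_k=6W_k$. Since $N(\Gamma_k)\ge0$, we also have $W_k\le P(\Delta_k)+N(\Gamma_k)+2M_k$. The upper bound on $W_k$ follows from \eqref{E1}.

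(ii) By linearity and the monotonicity of $\mathcal N$,
\begin{align*}
M(\Gamma_k,\Gamma_{k+1})&=(q^{k+1}-2q^k+q^{k-1})^T(e_{k+1}-e_k)\\
&=2M_k+2M_{k+1}-(q^{k+1}-q^{k-1})^T(y^{k+1}-y^{k-1})\le2M_k+2M_{k+1}.
\end{align*}
Also $D(\Gamma_k,\Gamma_{k+1})\ge0$ by Lemma~\ref{ident}. Hence \eqref{I1} gives
\[
-P(\Gamma_{k+1})\le\tfrac23(M_k+M_{k+1})+\tfrac12N(\Gamma_k)-\tfrac12N(\Gamma_{k+1}).
\]
Inserting this into \eqref{E1} at $k+1$ proves the assertion.
\end{proof}

\begin{lemma}\label{boot}
All sets $S_{k-2,k+1}$, $k\ge2$, are admissible. Moreover,
\begin{equation}\label{bootb}
\|\Delta_1\|\le5\delta,\qquad 49\delta^2\ge W_2\ge W_3\ge\cdots,\qquad \|\Delta_k\|^2\le9W_k\ \ (k\ge2),\qquad\sum_{k\ge2}M_k\le74\delta^2 .
\end{equation}
\end{lemma}
\begin{proof}
For $l\ge1$ we have
\[
\dist(\bar x^l,\X)\le\|d_l\|,\qquad \bar x^{l+1}-\bar x^l=2d_{l+1}-d_l,\qquad \|d_{l+1}\|\le\|d_l+A^Te_l\|,
\]
where the last inequality is the nonexpansiveness of $\prox_f$. All bounds on $\|d_l\|$ below are smaller than $200\delta$, so the distance hypothesis of Lemma~\ref{chain} holds each time we use it.

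By \eqref{start}, $\|\bar x^1-\bar x^0\|\le3\delta$ and $\Lambda_{0,1}\le(1+3L)\delta\le4.5\delta$. Thus $S_{0,1}$ is admissible, $\|e_1\|\le4.5\delta$, and $\|d_2\|\le(1+4.5L)\delta\le6.2\delta$. It follows that $\Lambda_{0,2}\le(4.5+13.4L)\delta<200\delta$, so $S_{0,2}$ is admissible. Lemma~\ref{W}(i) gives
\[
W_2\le\big(1+9L+4.5^2+\tfrac13\cdot7.2^2\big)\delta^2\le49\delta^2 .
\]

Now let $k\ge2$. Suppose that $S_{j-2,j}$ is admissible and $W_j\le49\delta^2$ for $2\le j\le k$. Then $\|d_j\|\le12.2\delta$ and $\|e_j\|\le17.2\delta$ for $1\le j\le k$, and
\[
\|d_{k+1}\|\le(12.2+17.2L)\delta\le32.1\delta .
\]
Using \eqref{supp}, or \eqref{start} if $k=2$, we obtain
\[
\Lambda_{k-2,k+1}\le17.2\delta+L(36.6+36.6+76.4)\delta<200\delta .
\]
So $S_{k-2,k+1}$ is admissible, and so is its subset $S_{k-1,k+1}$. Lemma~\ref{W}(ii) gives $W_{k+1}\le W_k-\frac23M_k$, which completes the induction. Summing this inequality gives the last bound in \eqref{bootb}.
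\end{proof}

\subsection{Convergence under the facial rule}

\begin{theorem}\label{main}
Under the rule \eqref{rule}, every $G$-slow run converges to a saddle point of \eqref{problem}. There is an absolute constant $C$ such that, for every saddle point $z^*$ and every $K\ge1$,
\[
\|z^K-z^{K-1}\|_H^2\le\frac{C}{\eta K}\Big(\|z^0-z^*\|_H^2+\frac{G^2}{\tau r}\Big).
\]
\end{theorem}
\begin{proof}
In this proof $C$ denotes absolute constants. Discarding $z^0$ in case (S2) affects only $C$, so we assume \eqref{start}. Let $R=\|z^0-z^*\|$. With $(g^*,q^*)$ from \eqref{VI}, put, for $k\ge1$,
\begin{gather*}
U_k=(g^k-g^*)^T(x^k-x^*)\ge0,\qquad Q_k=(q^k-q^*)^T(y^k-y^*)\ge0,\\
V_k=P(z^k-z^*)+\tfrac12N(\Delta_k).
\end{gather*}
Multiplying \eqref{ppa} at $k+1$ by $2(z^{k+1}-z^*)$ gives
\[
P(z^{k+1}-z^*)+2U_{k+1}+2Q_{k+1}=P(z^k-z^*)-P(\Delta_{k+1}).
\]
By Lemmas~\ref{ident} and~\ref{boot}, it follows that
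\begin{equation}\label{V}
V_{k+1}+2U_{k+1}+2Q_{k+1}+\frac\eta6\|\Delta_k\|^2\le V_k+\frac13M_{k+1},\qquad k\ge1 .
\end{equation}

The support of $y^k-y^*$ need not be admissible, so \eqref{Npos} does not apply to $z^k-z^*$. We use instead the relation $q^k-q^*=-e_k-Ad_k-A(x^k-x^*)$, which gives
\begin{equation}\label{VQ}
V_k+2Q_k=\|z^k-z^*\|^2-2(y^k-y^*)^T(e_k+Ad_k)+\tfrac12N(\Delta_k).
\end{equation}
The support of $y^*$ is $0$-active. Hence $y^k-y^*$ is supported in a union of two admissible sets, and the corresponding submatrix of $A$ has norm at most $\sqrt2L$. By \eqref{bootb} and \eqref{VQ},
\[
V_1\le C(R^2+\delta^2),\qquad V_K+2Q_K\ge\tfrac12\|z^K-z^*\|^2-C\delta^2 .
\]
Summing \eqref{V} over $1\le k<K$ for every $K$, we conclude that
\begin{equation}\label{sum}
\sup_k\|z^k-z^*\|^2+\sum_{k\ge2}(U_k+Q_k)+\eta\sum_{k\ge1}\|\Delta_k\|^2\le C(R^2+\delta^2).
\end{equation}

Thus the run is bounded and $\Delta_k\to0$. By \eqref{ppa} and the closedness of the graphs, every cluster point satisfies \eqref{VI}. The sequence $V_k$ is bounded and its increases are summable, so it converges. Since $Q_k\to0$, \eqref{VQ} shows that $\|z^k-z^*\|$ converges. Taking $z^*$ to be a cluster point proves that the run converges.

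Finally, admissibility gives $W_k\le C(\|\Delta_k\|^2+\|\Delta_{k-1}\|^2)$. By \eqref{bootb}, $(K-1)\|\Delta_K\|^2\le9\sum_{k=2}^KW_k$. The rate follows from \eqref{sum} for $K\ge2$, and from \eqref{bootb} for $K=1$.
\end{proof}

We now return to the original variables. Combining Theorem~\ref{main} with Lemma~\ref{eps0} gives the following statement.

\begin{corollary}\label{cor}
Let $\X$ and $\varepsilon_0$ be as in Lemma~\ref{eps0}, and let $\tau r=\kappa\beta$ with $\kappa>\frac34\rho_0$. Let $x^0$ be feasible, $\lambda^0=0$ and $\xi\in\partial\theta(x^0)$. Then \eqref{ALM} converges to a saddle point whenever
\[
\beta>\frac{200\,\|\xi\|}{\varepsilon_0\min\{\kappa,\sqrt\kappa\}}.
\]
\end{corollary}

\subsection{Sharpness of the rule}

In this subsection $\X=\R^n$ and $\F=\{x\mid Ax\ge b\}\ne\emptyset$. We first show that the threshold is exact for each individual system $(A,b)$.

\begin{theorem}\label{exact}
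For any $(A,b)$ and any $\beta,\tau r>0$, the following are equivalent.
\begin{itemize}
\item[(i)] $\tau r>\frac34\beta\rho_0$.
\item[(ii)] There is $G>0$ such that, for every objective admitting a saddle point, every run satisfying {\rm(S1)} converges.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem~\ref{main} and Lemma~\ref{eps0} show that (i) implies (ii). For the converse, we place on a face of $\F$ the eigenvalue $-1$ that underlies the examples in \cite{MCJH,BUG}. Suppose that (i) fails, and scale as in Section~\ref{scaling}. Then some $\hat x\in\F$, with active set $I$, has $\sigma^2:=\|A_I\|^2\ge4/3$. Choose unit vectors $u,v$ with $A_Iv=\sigma u$ and $A_I^Tu=\sigma v$, and let
\[
\theta(x)=\frac\mu2\|x-\hat x\|^2+\one^TA_Ix,\qquad\mu=\frac32\sigma^2-2\ge0 .
\]
The point $\hat x$, with multiplier $1$ on $I$ and $0$ elsewhere, is a saddle point.

Consider points with $x^k=\hat x+\alpha_kv$, $y^k_I=\one+\zeta_ku$, and $y^k_i=0$ for $i\notin I$. If all $\alpha_k,\zeta_k$ are small enough, these points form a run provided that
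\[
(1+\mu)\alpha_{k+1}=\alpha_k+\sigma\zeta_k,\qquad\zeta_{k+1}=\zeta_k-\sigma(2\alpha_{k+1}-\alpha_k).
\]
The characteristic polynomial of this recursion is $(1+\mu)t^2-(2+\mu-2\sigma^2)t+1-\sigma^2$. Its roots are $-1$ and $t_2=(\sigma^2-1)/(\frac32\sigma^2-1)\in(0,1)$. Take $\alpha_0=0$ and a small $\zeta_0\ne0$. The solution is then uniformly small, and $\alpha_k=c((-1)^k-t_2^k)$ with $c\ne0$ because $\alpha_1\ne0$. This run does not converge. It satisfies (S1) with the arbitrarily small bound $\sigma|\zeta_0|$, so (ii) fails.
\end{proof}

Rows that are never active together can still act together on an oscillation of finite amplitude. Such oscillations have a variational description. Below, $|\cdot|$ acts coordinatewise on vectors.

\begin{lemma}\label{cycle}
Let $\theta$ be a convex quadratic with Hessian $B$, whose sublevel sets in $\F$ are bounded. Define
\begin{align}
\Phi(d)&=\min_{x\in\F}\Big\{2\theta(x)+\frac\beta2\big\|\big[\tfrac32|Ad|-(Ax-b)\big]_+\big\|^2\Big\},\label{Phi}\\
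J(d)&=\tfrac32\tau r\|d\|^2+\tfrac34d^TBd-\Phi(d).\notag
\end{align}
Then $J$ is continuously differentiable. Every critical point $d\ne0$ of $J$ gives a two-cycle with
\begin{equation}\label{cyclestep}
\|z^{k+1}-z^k\|_H^2\le4\tau r\|d\|^2+\tfrac32d^TBd .
\end{equation}
\end{lemma}
\begin{proof}
The expression in braces is jointly convex in $(x,d)$ and the minimum is attained, so $\Phi$ is finite and convex. Fix $d$ and a minimizer $x$. Put $s=Ax-b\ge0$ and
\[
e_i=\beta\,\mathrm{sign}(a_i^Td)\big[\tfrac32|a_i^Td|-s_i\big]_+ .
\]
With this $x$ held fixed, the expression in braces is a differentiable function that lies above $\Phi$ and touches it at $d$. Hence $\Phi$ is differentiable at $d$, with $\nabla\Phi(d)=\frac32A^Te$. A differentiable convex function is $C^1$.

The optimality condition for $x$ provides $\mu\in\R^m_+$ with $\mu^Ts=0$ and $2\nabla\theta(x)=A^T(|e|+2\mu)$. If $\nabla J(d)=0$, then also $A^Te=2\tau rd+Bd$. Put
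\[
x_\pm=x\mp d/2,\qquad y_\pm=\mu+[\pm e]_+ .
\]
The two relations give $A^Ty_\pm=\nabla\theta(x_\mp)+\tau r(x_\mp-x_\pm)$, so the primal step from $(x_\pm,y_\pm)$ leads to $x_\mp$. For the dual step we must check that
\[
[y_\pm-\beta(s\pm\tfrac32Ad)]_+=y_\mp .
\]
In a coordinate with $s_i=0$, this follows from $y_{+,i}-y_{-,i}=e_i=\frac32\beta a_i^Td$. If $s_i>0$, assume by symmetry that $t=\frac32a_i^Td\ge0$. Then $y_{+,i}=\beta[t-s_i]_+$ and $y_{-,i}=0$, and both equations hold.

Finally, $\|e\|^2\le\frac32\beta e^TAd=\frac32\beta(2\tau r\|d\|^2+d^TBd)$, which gives \eqref{cyclestep}.
\end{proof}

\begin{theorem}\label{polytope}
Suppose that $\F$ is bounded, that $Ax^\circ>b$ for some $x^\circ$, and that
\[
\tfrac34\beta\rho_0<\tau r<\tfrac34\beta\rho(A^TA).
\]
Then the method has a two-cycle for every linear objective.
\end{theorem}
\begin{proof}
We use the mountain pass theorem \cite{AR} in the following form. Let $J\in C^1(\R^n)$ have a strict local minimum at $0$ and be unbounded below. If every sequence on which $J$ and $\nabla J$ are bounded is itself bounded, then $J$ has a nonzero critical point.

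Take $J$ from Lemma~\ref{cycle}, with $B=0$. Inserting a solution of the linear program into \eqref{Phi} gives $\Phi(d)\le\Phi(0)+\frac98\beta\rho_0\|d\|^2$ for small $d$. So $0$ is a strict local minimum of $J$. Next write
\[
J(d)=\tfrac32d^TEd+\psi(d),\qquad E=\tau rI_n-\tfrac34\beta A^TA,\qquad\psi(d)=\tfrac98\beta\|Ad\|^2-\Phi(d).
\]
In the notation of the previous proof, $\nabla\psi(d)=\frac32A^T(\frac32\beta Ad-e)$ and $|\frac32\beta Ad-e|\le\beta s$. Since $\F$ is bounded, so is $\nabla\psi$. The matrix $E$ has a negative eigenvalue, and therefore $J$ is unbounded below.

Inserting $x^\circ$ into \eqref{Phi} gives, with $t=\frac32Ad$ and $s^\circ=Ax^\circ-b>0$,
\[
\psi(d)\ge-2\theta(x^\circ)+\frac\beta2\sum_i\big(t_i^2-[|t_i|-s_i^\circ]_+^2\big).
\]
The matrix $A$ is injective because $\F$ is bounded, so $\psi(d)\to\infty$ as $\|d\|\to\infty$. We conclude by the argument of \cite{ALP}. If $\nabla J$ is bounded on a sequence, then so are $Ed$ and $d^TEd$. If $J$ is bounded too, then $\psi$ is bounded, and hence the sequence is bounded. Thus $J$ has a nonzero critical point, and Lemma~\ref{cycle} applies.
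\end{proof}

For large $\beta$, these cycles coexist with convergence from every feasible point with $\lambda^0=0$, by Corollary~\ref{cor}.

\section{Application to the linear support vector machine}\label{sec5}

Fix $n\ge1$, $\beta>0$, and $\bar p\in\R^n$ with $\|\bar p\|>1$. For even $m$, draw $m/2$ samples $p_i$ with label $l_i=1$ uniformly from the unit ball centered at $\bar p$. Draw $m/2$ samples with label $l_i=-1$ uniformly from the unit ball centered at $-\bar p$. All samples are independent. The SVM model of \cite{HXY} is
\begin{equation}\label{SVM}
\min_{x=(w,\omega)\in\R^n\times\R}\big\{\tfrac12\|w\|^2\ \big|\ l_i(w^Tp_i+\omega)\ge1,\ i=1,\dots,m\big\}.
\end{equation}
The last column of $A$ shows that $\rho(A^TA)\ge m$, so \eqref{old} requires $\tau r>\frac34\beta m$.

Put $\nu=(n+1)/2$. In this section $c,C$ denote positive constants independent of $m$ and $\tau r$. A cap of height $t\in[0,2]$ in a unit ball has relative volume between $ct^\nu$ and $Ct^\nu$. We use the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}. They imply that, with probability tending to one, the probability $\mathsf p$ and the empirical frequency $\hat{\mathsf p}$ of every half-space satisfy, in each class,
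\[
|\hat{\mathsf p}-\mathsf p|\le C\sqrt{\max\{\mathsf p,\hat{\mathsf p}\}\,m^{-1}\log m}.
\]
On this event, every cap of height $t$ in either ball satisfies
\begin{equation}\label{caps}
c\,mt^\nu-C\log m\le\#\{\text{samples in the cap}\}\le C(mt^\nu+\log m).
\end{equation}

\begin{lemma}\label{svmrho}
If \eqref{caps} holds and $0<\varepsilon\le1/2$, then $\rho_\varepsilon\le C\big(\log m+(m\varepsilon^\nu)^{2/(\nu+2)}\big)$.
\end{lemma}
\begin{proof}
Let $\pi_I(x)\le\varepsilon$. All slacks at $x$ are at least $-1/2$, so adding one constraint from each class gives $\|w\|\ge c$. One class contains $k\ge|I|/2$ indices of $I$. The rows have bounded norm, so it suffices to bound $k$. We may assume that $k$ exceeds a large constant multiple of $\log m$.

In the ball of that class, the points with slack at most $\sigma$ form a cap. Let $t(\sigma)$ be its height, with $t(\sigma)=0$ if it is empty. The function $t$ is Lipschitz with constant $1/\|w\|\le C$. At least $k/2$ samples of the class have slack at most $\sigma_1=\varepsilon\sqrt{2/k}$. By \eqref{caps}, we have $m\,t(\sigma_1)^\nu\ge ck$, and every cap of height at least $t(\sigma_1)/2$ contains at least $c_1k$ samples, for some constant $c_1>0$.

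Let $\sigma_2=2\varepsilon/\sqrt{c_1k}$. Since $\pi_I(x)\le\varepsilon$, at most $c_1k/4$ samples have slack at most $-\sigma_2$. Hence $t(-\sigma_2)<t(\sigma_1)/2$, and
\[
c(k/m)^{1/\nu}\le t(\sigma_1)\le C(\sigma_1+\sigma_2)\le C\varepsilon/\sqrt k .
\]
This gives $k^{1+\nu/2}\le Cm\varepsilon^\nu$.
\end{proof}

\begin{theorem}\label{svm}
There is $G_0>0$ with the following property. For each $G\ge G_0$ there are $c,C>0$ such that, with probability tending to one as $m\to\infty$, both statements below hold for \eqref{SVM}.
\begin{itemize}
\item[(i)] If $\tau r\ge Cm^{2/(n+3)}$, then every $G$-slow run converges to a saddle point. If in addition $\tau r\le cm$, then so does the run started at $x^0=0$, $\lambda^0=0$.
\item[(ii)] If $C\le\tau r\le cm^{2/(n+3)}$, then some $G$-slow run is a two-cycle.
\end{itemize}
\end{theorem}
\begin{proof}
Note that $2/(n+3)=1/(\nu+1)$. We assume \eqref{caps} and take $m$ large.

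(i) Let $\tau r\ge C_1m^{1/(\nu+1)}$ with $C_1\ge1$. The tolerance in \eqref{rule} is $\varepsilon=200G/\sqrt{\beta\tau r}\le1/2$. Substituting $m\le(\tau r/C_1)^{\nu+1}$ into Lemma~\ref{svmrho} gives $\rho_\varepsilon\le C(\log m+\tau r/C_1)$. So \eqref{rule} holds if $C_1$ is large, and Theorem~\ref{main} applies.

For the start at the origin, let $\hat p=\frac1m\sum_il_ip_i$. We have $\hat p\to\bar p$ in probability and $l_ip_i^T\bar p\ge\|\bar p\|^2-\|\bar p\|>0$. With probability tending to one, therefore, $l_ip_i^T\hat p\ge c$ for all $i$. The first step gives
\[
y^0=\beta\one,\qquad x^1=\Big(\frac{\beta m}{1+\tau r}\,\hat p,\ 0\Big),\qquad y^1=2\beta[\one-Ax^1]_+ .
\]
If $\tau r\le cm$ with $c$ small, then $x^1$ is feasible and $y^1=0$. As long as $y^k=0$ and $Ax^k\ge2\cdot\one$, we have
\[
x^{k+1}=\frac{\tau r}{\tau r+1}\,x^k,\qquad \bar x^{k+1}=\frac{\tau r-1}{\tau r+1}\,x^k .
\]
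Both points are feasible since $\tau r\ge3$, so $y^{k+1}=0$. The run therefore reaches a feasible positive multiple of $(\hat p,0)$ with $y^k=0$ and $\min_ia_i^Tx^k<2$. There $\|w^k\|\le C_2$, with $C_2$ independent of $G$. The remaining run satisfies (S1) if $G_0\ge C_2$.

(ii) The constants in this part do not depend on $G$. Let $x^*$ be a solution and $\theta^*$ the optimal value. Feasible points satisfy $\|w\|\ge c$ and $|\omega|\le C\|w\|$, and a fixed multiple of $(\bar p,0)$ is feasible. Hence $c\le\theta^*\le C$, and Lemma~\ref{cycle} applies.

At the point $(1+\frac32\|Ad\|_\infty)x^*$ the penalty term in \eqref{Phi} vanishes. Since $\Phi(0)=2\theta^*$, it follows that
\[
J(d)-J(0)\ge\tfrac32\tau r\|d\|^2-C(\|d\|+\|d\|^2).
\]
If $\tau r$ exceeds a large constant, then $J$ has a global minimizer, whose norm is at most $C/(\tau r)$. If this minimizer is nonzero, then by \eqref{cyclestep} it gives a two-cycle that satisfies (S2) for all $G\ge G_0$, with $G_0$ a large constant. It remains to find a vector $d$ with $J(d)<J(0)$.

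Take $d=(0,h)$ with $h=\theta^*/(\tau r)\le1$. Then $|Ad|=h\one$ and $Bd=0$. Let $x$ attain the minimum in \eqref{Phi}. If $\theta(x)\ge(1+h)\theta^*$, then
\[
\Phi(d)-\Phi(0)\ge2\theta^*h>\tfrac32\tau rh^2 .
\]
Otherwise $\|w\|\le C$, and $x/(1+h/2)$ is infeasible because its objective value is below $\theta^*$. So some sample has slack less than $h/2$ at $x$. In the ball of that sample, the points with slack at most $h$ form a cap of height at least $ch$. Since $mh^\nu\ge cm^{1/(\nu+1)}$ dominates $\log m$, this cap contains at least $cmh^\nu$ samples by \eqref{caps}. Each contributes at least $\beta h^2/8$ to \eqref{Phi}. Thus
\[
\Phi(d)-\Phi(0)\ge cm(\tau r)^{-\nu}h^2>\tfrac32\tau rh^2
\]
when $(\tau r)^{\nu+1}/m$ is small enough. In both cases $J(d)<J(0)$.
\end{proof}

\begin{remark}
{\rm For planar data and $r\asymp\beta\rho(A^TA)$, Theorem~\ref{svm} allows $\tau$ of order $m^{-3/5}$ in place of $0.75$. At fixed $\beta$ this reduces the number of iterations. Indeed, $U_k=\|w^k-w^*\|^2$ for \eqref{SVM}. From a feasible start with $\lambda^0=0$ and $\|w^0\|\le G$, inequality \eqref{sum} gives $\sum_{k\ge2}\|w^k-w^*\|^2\le C\tau r$. So any fixed accuracy is reached within $O(\tau r)$ iterations. Conversely, $l_ip_i^T\bar p>0$ implies $\bar p^Tw^{k+1}\ge\frac{\tau r}{1+\tau r}\bar p^Tw^k$. Halving a positive value of $\bar p^Tw^k$ thus takes at least $\tau r\log2$ iterations, which is at least of order $m$ under \eqref{old}.}
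\end{remark}

\section{Extension to arbitrary starting points}\label{sec6}

Theorem~\ref{polytope} relies on the boundedness of $\F$, which makes the constraints push against each other. We call the constraints of \eqref{problem} \emph{one-sided} if there are recession directions $v_1,\dots,v_m$ of $\X$ such that, for all $i,j$,
\begin{equation}\label{onesided}
\sup_{x\in\X}|(a_i-v_i)^Tx|<\infty,\qquad v_i^Ta_j\ge0,\qquad v_i^Ta_i>0 .
\end{equation}
Covering problems, in which $A\ge0$ has no zero row and $\X=\R^n_+$, are one-sided with $v_i=a_i$. So are the epigraph problems $\min\{t\mid t\ge c_i^Tu+b_i\ (1\le i\le m),\ u\in\mathcal C\}$ with $\mathcal C$ compact and convex, for which $v_i$ is the unit vector in the variable $t$.

\begin{theorem}\label{global}
Let the constraints be one-sided, let $\X$ be as in Lemma~\ref{eps0}, and let $\theta$ be Lipschitz on $\X$. For every $\kappa>\frac34\rho_0$ there is $\beta_0$ such that, for $\beta\ge\beta_0$ and $\tau r=\kappa\beta$, the method \eqref{ALM} converges to a saddle point from every starting point.
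\end{theorem}
\begin{proof}
Let $G_\theta>0$ be a Lipschitz constant of $\theta$. Scale as in Section~\ref{scaling}, and divide each $v_i$ by $\sqrt\kappa$. The scaled $a_i,v_i$ satisfy \eqref{onesided} and do not depend on $\beta$. The Lipschitz constant becomes $\hat G=G_\theta/\sqrt{\tau r}$.

Fix a row $i$, and put $\sigma_k=v_i^Tx^k$, $u_k=y_i^k$, $\gamma=v_i^Ta_i$ and $h=\hat G\|v_i\|$. Testing $g^{k+1}\in\partial f(x^{k+1})$ at $x^{k+1}+v_i$ gives $v_i^Tg^{k+1}\le h$. By \eqref{gq} and \eqref{onesided},
\begin{equation}\label{drift}
\sigma_{k+1}-\sigma_k\ge\gamma u_k-h .
\end{equation}
In particular, $2\sigma_{k+1}-\sigma_k\ge\sigma_{k+1}-h$. The first condition in \eqref{onesided} then provides a number $\bar\sigma$ such that
\begin{equation}\label{decay}
u_{k+1}\le[u_k-(\sigma_{k+1}-\bar\sigma)]_+,\qquad k\ge1 .
\end{equation}

Call $k$ \emph{bad} for row $i$ if $\gamma u_k>4mh$. We count the bad indices in $[1,K]$. Let $t$ be the last index in this interval with $\sigma_t<\bar\sigma$, or $t=1$ if there is none. Summing \eqref{drift} over $1\le k<t$ shows that at most $([\bar\sigma-\sigma_1]_++hK)/(4mh)$ indices below $t$ are bad.

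By \eqref{decay}, $u_k$ is nonincreasing on $[t,K]$. So the bad indices above $t$, if any, form an interval $[t+1,t']$. On this interval \eqref{drift} gives $\sigma_{k+1}-\sigma_k\ge\gamma u_k/2$. For $t+1\le k<t'$ we therefore have $\sigma_{k+1}\ge\bar\sigma+\gamma u_{t+1}/2$, and \eqref{decay} yields
\[
0<u_{k+1}\le u_k-\gamma u_{t+1}/2 .
\]
Hence $t'-t\le1+2/\gamma$. Altogether, row $i$ has at most $K/(4m)+O(1)$ bad indices in $[1,K]$.

The indices that are bad for some row thus have upper density at most $1/4$. So there are three consecutive indices $k,k+1,k+2$, with $k\ge1$, that are bad for no row. At these indices $\|y^j\|\le C\hat G$, where $C$ depends only on $A$, the $v_i$ and $\kappa$. Testing $g^{j+1}\in\partial f(x^{j+1})$ at $x^j\in\X$ gives $\|d_{j+1}\|\le\|A^Ty^j\|+\hat G$. Therefore the tail starting at $z^k$ satisfies (S2) with $G=C'G_\theta$, where $C'$ is independent of $\beta$ and of the starting point. For this $G$, the tolerance in \eqref{rule} tends to zero as $\beta\to\infty$. Lemma~\ref{eps0} and Theorem~\ref{main} complete the proof.
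\end{proof}

As an example, consider the reduced max-flow form of the Potts model in \cite{HXY}, on a planar grid with labels $i=1,\dots,\ell$ and costs $c_i(j)$ at the pixels $j$:
\begin{equation}\label{potts}
\min\big\{-\one^Tp_s\ \big|\ \Div q_i(j)-p_s(j)\ge-c_i(j),\ \ \|q_i(j)\|\le\alpha\ \text{ for all }i,j\big\}.
\end{equation}
The bounds on $q$ define $\X$. With the usual finite differences, $\|\Div\|^2\le8$, and $|\Div q_i(j)|\le4\alpha$ on $\X$. Here $\ell\le\rho(A^TA)\le8+\ell$, so \eqref{old} deteriorates with the number of labels.

\begin{corollary}
Suppose that at each pixel at most $\ell_0$ labels have a cost within $8\alpha$ of the smallest cost. Let $\tau r=\kappa\beta$ with $\kappa>\frac34(8+\ell_0)$. Then, for all sufficiently large $\beta$, the method converges on \eqref{potts} from every starting point.
\end{corollary}
\begin{proof}
The model has a solution and a strictly feasible point, hence a saddle point. It is one-sided: for a row at pixel $j$, take the negative unit vector in the variable $p_s(j)$. If the row $(i,j)$ is active at a feasible point, then
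\[
c_i(j)-4\alpha\le p_s(j)\le\min_{i'}c_{i'}(j)+4\alpha .
\]
So at most $\ell_0$ rows are active at each pixel. For an active set $I$, the $p_s$-block of $A_I$ has squared norm at most $\ell_0$, and the $q$-block has squared norm at most $8$. Thus $\rho_0\le8+\ell_0$, and Theorem~\ref{global} applies.
\end{proof}

\section{Conclusions}\label{sec7}

For inequality constraints, the optimal constant $3/4$ need not multiply the spectral radius of the whole matrix. From a feasible start and with a large penalty, the exact threshold is set by the faces of the feasible polyhedron. For arbitrary starts, the full matrix remains necessary for linear programs over polytopes, while the facial rule suffices for one-sided models. On the random SVM, the two rules differ by a power of the number of samples.

Our numerical constants are conservative, and we do not claim that they cover the particular experiments in \cite{HXY}. The quantity $\rho_\varepsilon$ may also be hard to compute in general, so using the rule requires structural estimates such as those in Sections~\ref{sec5} and~\ref{sec6}.

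\begin{thebibliography}{99}\small

\bibitem{Ablin} {\sc P.~Ablin, T.~Moreau, M.~Massias, and A.~Gramfort}, Learning step sizes for unfolded sparse coding, Advances in Neural Information Processing Systems, 32 (2019).

\bibitem{ALP} {\sc S.~Ahmad, A.~C. Lazer, and J.~L. Paul}, Elementary critical point theory and perturbations of elliptic boundary value problems at resonance, Indiana Univ. Math. J., 25 (1976), pp.~933--944.

\bibitem{AR} {\sc A.~Ambrosetti and P.~H. Rabinowitz}, Dual variational methods in critical point theory and applications, J. Funct. Anal., 14 (1973), pp.~349--381.

\bibitem{PDLP} {\sc D.~Applegate, M.~D\'iaz, O.~Hinder, H.~Lu, M.~Lubin, B.~O'Donoghue, and W.~Schudy}, Practical large-scale linear programming using primal-dual hybrid gradient, arXiv:2106.04756, 2021.

\bibitem{BUG} {\sc S.~Banert, M.~Upadhyaya, and P.~Giselsson}, The Chambolle--Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$, arXiv:2309.03998, 2023.

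\bibitem{BBL} {\sc S.~Boucheron, O.~Bousquet, and G.~Lugosi}, Theory of classification: a survey of some recent advances, ESAIM Probab. Stat., 9 (2005), pp.~323--375.

\bibitem{CP} {\sc A.~Chambolle and T.~Pock}, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision, 40 (2011), pp.~120--145.

\bibitem{HMY} {\sc B.~He, F.~Ma, and X.~Yuan}, Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems, IMA J. Numer. Anal., 40 (2020), pp.~1188--1216.

\bibitem{HXY} {\sc B.~He, S.~Xu, and J.~Yuan}, Indefinite linearized augmented Lagrangian method for convex programming with linear inequality constraints, arXiv:2105.02425, 2021.

\bibitem{HY12} {\sc B.~He and X.~Yuan}, Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective, SIAM J. Imaging Sci., 5 (2012), pp.~119--149.

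\bibitem{HY15} {\sc B.~He and X.~Yuan}, On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers, Numer. Math., 130 (2015), pp.~567--577.

\bibitem{ALiA} {\sc U.~Jang, K.~Sun, W.~Yin, and E.~K. Ryu}, ALiA: Adaptive linearized ADMM, arXiv:2602.15000, 2026.

\bibitem{LanLi} {\sc G.~Lan and T.~Li}, Auto-conditioned primal-dual hybrid gradient method and alternating direction method of multipliers, arXiv:2410.01979, 2024.

\bibitem{LRP} {\sc L.~Lessard, B.~Recht, and A.~Packard}, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim., 26 (2016), pp.~57--95.

\bibitem{LiYan22} {\sc Y.~Li and M.~Yan}, On the improved conditions for some primal-dual algorithms, arXiv:2201.00139, 2022.

\bibitem{LiYan17} {\sc Z.~Li and M.~Yan}, New convergence analysis of a primal-dual algorithm with large stepsizes, arXiv:1711.06785, 2017.

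\bibitem{LFP} {\sc J.~Liang, J.~Fadili, and G.~Peyr\'e}, Local linear convergence analysis of primal-dual splitting methods, Optimization, 67 (2018), pp.~821--853.

\bibitem{LuYang} {\sc H.~Lu and J.~Yang}, On the geometry and refined rate of primal-dual hybrid gradient for linear programming, arXiv:2307.03664, 2023.

\bibitem{MCJH} {\sc Y.~Ma, X.~Cai, B.~Jiang, and D.~Han}, Understanding the convergence of the preconditioned PDHG method: a view of indefinite proximal ADMM, arXiv:2301.02984, 2023.

\bibitem{MP} {\sc Y.~Malitsky and T.~Pock}, A first-order primal-dual algorithm with linesearch, SIAM J. Optim., 28 (2018), pp.~411--432.

\bibitem{U} {\sc M.~Upadhyaya}, The Chambolle--Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$, arXiv:2604.06423, 2026.

\bibitem{XZ} {\sc L.~Xiao and T.~Zhang}, A proximal-gradient homotopy method for the sparse least-squares problem, SIAM J. Optim., 23 (2013), pp.~1062--1091.

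\end{thebibliography}
\end{document}
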